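\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rank}
\newcommand{\Pen}{\mathtt{Pen}}
\newcommand{\Stab}{\mathtt{Stab}}
\newcommand{\step}[1]{\smallskip\noindent$\boldsymbol{#1^o}.$}

\title{A Sublinear Best-of-Both-Worlds Algorithm\\ for Large-Scale Matroid Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for semi-bandit learning over the bases of an arbitrary matroid with $d$ elements and rank $m$, designed for problems where $d$ is too large to visit every element in every round.
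It has the minimax regret $O(\sqrt{mdT})$ against an adversary and, without knowing the regime, logarithmic regret of the optimal order on stochastic losses.
The algorithm has three ingredients:
(i) a batched perturbed leader whose noise has an exponential body and a Pareto tail;
(ii) unbiased importance weights computed from polylogarithmically many greedy runs per batch;
(iii) an exact sampler that generates the noise only for the few elements that can enter the base.
The expected amortized cost of a round is $O(m\log^5 d)$ independence tests and arithmetic operations, whatever the horizon.
Up to the logarithmic factor, this is the cost of writing down the action.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider online problems in which a learner repeatedly selects a small structured subset of a very large collection of arms.
Let $\mathcal M$ be a matroid of rank $m$ on the set of arms $E=\{1,\dots,d\}$, and identify its bases with their indicator vectors.
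Standard examples are all the $m$-subsets of $E$ (uniform matroid), the choices of one arm from each of $m$ groups (partition matroid), and the spanning trees of a graph (graphic matroid).
In round $t$, the environment fixes a loss vector $\ell_t\in[0,1]^d$, which may depend on the previous rounds.
The learner selects a base $B_t$, pays $\langle \ell_t,B_t\rangle$, and observes $\ell_{t,e}$ only for $e\in B_t$.
Its performance is measured by the pseudo-regret $R_T=\max_{B^*}R_T(B^*)$, where $B^*$ ranges over the bases and
\begin{equation}
R_T(B^*):=\E\sum_{t=1}^T\langle \ell_t,B_t-B^*\rangle .
\end{equation}
The attainable rates are known in two regimes.
\begin{itemize}
\item In the \emph{adversarial regime}, the minimax rate over the matroids with $m\le d/2$ is $\sqrt{mdT}$ \citep{abl}.
\item In the \emph{stochastic regime}, the $\ell_t$ are i.i.d.\ with mean $\mu$, and the optimal base $B^*$ is unique.
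For $f\notin B^*$, let $C_f\subseteq B^*$ be the set of elements that can be exchanged for $f$, and put
\begin{equation}
\label{eq:gaps}
\Delta_f:=\mu_f-\max_{e\in C_f}\mu_e .
\end{equation}
The optimal asymptotic order in terms of these gaps is $\sum_{f\notin B^*}\log(T)/\Delta_f$ \citep{kveton,talebi}.
\end{itemize}
An algorithm that attains both rates without being told the regime is called \emph{best-of-both-worlds}.

Our concern is the running time.
We access $\mathcal M$ as the greedy algorithm does.
An oracle stores an independent set $I$ as a stack; a call either tries to add an element, which succeeds when the element is not spanned by $I$, or removes the last element added.
An \emph{operation} is an oracle call, a step of real arithmetic (including $\exp$, $\log$ and rounding), or a draw of a uniform random number.
The action and the feedback consist of only $O(m)$ numbers, whereas one run of the greedy algorithm may inspect all $d$ arms.
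This raises the question that we settle here:
\emph{can the optimal regret be attained, on every matroid, with $m\,\mathrm{polylog}(d)$ operations per round?}

A natural starting point is Follow-the-Perturbed-Leader (FTPL), which plays the minimum-weight base for randomly perturbed estimates of the cumulative losses \citep{kv}.
Two of its steps stand in the way.
\begin{itemize}
\item[(a)] To choose an action, it perturbs all $d$ arms and runs the greedy algorithm on them.
\item[(b)] To estimate the losses, it needs the inverse probabilities of the arms it played.
These have no closed form.
The usual remedy, geometric resampling \citep{nb}, repeats step (a) until each played arm reappears, which can take of order $d$ repetitions on average.
\end{itemize}

\paragraph{Contributions and Outline.}
We answer the question affirmatively.
On every matroid, Algorithm~\ref{alg:main} guarantees
\[
R_T\le 100\sqrt{mdT}\ \ \text{(adversarial)},\qquad
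R_T=O\Big(\sum_{f\notin B^*}\frac{\log T}{\Delta_f}+\frac{md}{\Delta_{\min}}\Big)\ \ \text{(stochastic)},
\]
where $\Delta_{\min}=\min_f\Delta_f$.
It does not need to know $T$, and its first $T$ rounds take $O(d\log^2 d+Tm\log^5 d)$ operations in expectation.
See Theorems~\ref{th:adv},~\ref{th:sto} and~\ref{th:time}.
\begin{itemize}
\item In Sec.~\ref{sec:ftpl}, we choose a perturbation that lets FTPL freeze its estimates for about $d/m$ rounds at a time.
This leaves a budget of $\mathrm{polylog}(d)$ passes over $E$ per batch.
\item In Sec.~\ref{sec:estimation}, we resolve (b) within this budget.
Our importance weights are exactly unbiased.
We control their variance in aggregate over the arms, by a rank argument, and this is the main technical step.
\item In Sec.~\ref{sec:sublinear}, we resolve (a).
After a nearly linear preprocessing, an exact sample of the perturbed leader is obtained from $O(m\log^2 d)$ arms on average.
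\end{itemize}
The proofs use only textbook facts on matroids and concentration. The longer ones are in the appendix.

\paragraph{Related Work.}
Best-of-both-worlds guarantees for semi-bandits were obtained by \citet{zlw} and \citet{ito} with methods that solve a convex program in $d$ variables in each round.
For FTPL, they were proved by \citet{hit} when $m=1$.
They were extended to uniform matroids by \citet{zhan}, up to logarithmic factors, and by \citet{clkh}, whose rounds cost $O(md(\log(d/m)+1))$.
Most recently, \citet{ch} gave a polynomial-time best-of-both-worlds algorithm for matroids.
Our contribution to this line of work is the running time.
The regret analysis follows its general template: a split into stability and penalty terms, hazard-rate bounds \citep{alt}, and self-bounding \citep{zs21}.

The closest work on sublinear time is that of \citet{toa}.
Their algorithm is for the stochastic regime and relies on dynamic data structures for particular matroids.
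A round costs $O(m\,\mathrm{polylog}(d)\,\mathrm{polylog}(T))$ for uniform, partition and graphic matroids, and $O(m\sqrt d\,\mathrm{polylog}(T))$ for transversal ones.
With stochastic losses, one can also save time by calling the optimization oracle very rarely \citep{kvo}.
We know of no earlier sublinear algorithm with the minimax adversarial regret for general matroids, or even for graphic ones.

Several of our tools come from elsewhere.
The perturbation is an FTPL counterpart of the hybrid regularizer that \citet{zs20} introduced for delayed feedback.
The weights combine the conditional inclusion probabilities of priority sampling \citep{dlt} with the unbiased ratio estimator of \citet{lahiri} and \citet{midzuno}.
The sampler builds on the random sparsification of \citet{kkt} and \citet{karger}; \citet{alv} use sparsification for repeated sampling from a different family of distributions on bases.
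Finally, our threshold routine is the contraction--deletion recursion of \citet{eppstein}.

\section{Perturbed Leader on Matroids}
\label{sec:ftpl}

\paragraph{Preliminary Reductions.}
Loops belong to no base and can be removed in $O(d)$ operations.
We thus assume that there are none, and that $1\le m<d$, since otherwise there is a single base.
Logarithms are natural unless a base is shown.
We use the parameters
\begin{equation}
\label{eq:params}
\rho:=\frac dm,\qquad
\sigma:=\frac{\sqrt\rho}{1+\log\rho},\qquad
b:=\lceil\sigma\sqrt\rho\,\rceil,\qquad
\Lambda:=2+\log d,\qquad
n:=\lceil 64\Lambda^3\rceil .
\end{equation}
Here $\sigma$ is a noise scale, $b$ is the length of a batch, and $n$ is the number of auxiliary samples per batch.
From $1+\log\rho\le\min\{\rho,2\sqrt\rho\}$ we get
\begin{equation}
\label{eq:b}
\sigma\ge 1/2,\qquad b\le 2\sigma\sqrt\rho\le 2\rho .
\end{equation}

\paragraph{Background on Matroids.}
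For weights $v\in\R^E$ with distinct entries, let $B(v)$ be the minimum-weight base.
The greedy algorithm finds it by scanning the arms in increasing order of weight and keeping those not spanned by the earlier ones.
Each prefix of the scan is spanned by the arms kept from it \citep{oxley}.
Define the \emph{threshold} of an arm as
\begin{equation}
\label{eq:theta}
\theta_e(v):=\min\big\{\theta\in\R:\ e\in\spn\{f\ne e:\ v_f\le\theta\}\big\},\qquad \min\emptyset:=+\infty .
\end{equation}
Then $e\in B(v)$ if and only if $v_e<\theta_e(v)$.
The threshold does not depend on $v_e$, is nondecreasing in the other weights, and increases by $c$ when all weights do.
We also use \eqref{eq:theta} when some weights are equal or infinite.

\subsection{Choice of the Perturbation}

Let $z_0=2\sigma\log(2\sigma)\ge0$.
We use nonnegative noise with the tail function
\begin{equation}
\label{eq:G}
G(z):=\begin{cases}
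1, & z\le 0,\\
\exp(-z/\sigma), & 0\le z\le z_0,\\
(z-z_0+2\sigma)^{-2}, & z\ge z_0 .
\end{cases}
\end{equation}
Its hazard rate at $z>0$ is $-G'(z)/G(z)=h(G(z))$, where
\[
h(u):=\min\{2\sqrt u,\ 1/\sigma\}.
\]
The branch $2\sqrt u$ gives the optimal rates, and the cap $1/\sigma$ pays for batching.
Let $\Psi:(0,1]\to[0,\infty)$ be the inverse of $G$.
Throughout, $r\in\R^E$ has the coordinates $r_e=\Psi(U_e)$, where the $U_e$ are independent and uniform on $(0,1)$.

Fix $\lambda\in\R^E$ and write $B=B(\lambda-r)$.
Given the noise of the other arms, the probability of selecting $e$ is
\begin{equation}
\label{eq:Y}
Y_e:=G\big(\lambda_e-\theta_e(\lambda-r)\big)\in(0,1].
\end{equation}
Indeed, $Y_e$ is independent of $U_e$, and almost surely $e\in B$ if and only if $U_e<Y_e$.
Put $a_e(u):=\Prob(Y_e>u)$.
The \emph{marginal} and the \emph{sensitivity} of $e$ are
\begin{equation}
\label{eq:xs}
x_e(\lambda):=\Prob(e\in B)=\E Y_e=\int_0^1a_e(u)\,du,\qquad
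s_e(\lambda):=\E\big[h(U_e)\ind\{e\in B\}\big].
\end{equation}
We omit the argument $\lambda$ when it is clear.
The following bound is proved in Appendix~\ref{app:sens}.

\begin{proposition}
\label{pr:sens}
For every $\lambda$, one has $s_e\le x_e/\sigma$ for all $e$, and $\sum_{e} s_e/x_e\le 4\sqrt{md}$.
\end{proposition}

\subsection{Batched Perturbed Leader}

Split the rounds into consecutive batches $\mathcal T_1,\mathcal T_2,\dots$ of length $b$, and let $\gamma_j=\sqrt{jb}$.
Starting from $L_1=0$, we iterate
\begin{equation}
\label{eq:ftpl}
\begin{gathered}
\lambda_j=L_j/\gamma_j,\qquad B_t=B(\lambda_j-r_t)\quad(t\in\mathcal T_j),\\
L_{j+1}=L_j+\delta_j,\qquad \delta_{j,e}=\sum_{t\in\mathcal T_j}\ell_{t,e}W_{t,e}.
\end{gathered}
\tag{\textbf{FTPL}}
\end{equation}
Each $r_t$ is a fresh copy of $r$.
The weights $W_{t,e}\ge0$, to be chosen in Sec.~\ref{sec:estimation}, vanish for $e\notin B_t$.

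\paragraph{General Regret Bound.}
Fix a base $B^*$, and let $\ind_e$ be the $e$-th coordinate vector.
Define the penalty and stability terms
\begin{align}
\Pen_j&:=\sum_{f\notin B^*}\Big(4\sqrt{x_f(\lambda_j)}+\sqrt\rho\,x_f(\lambda_j)\Big),\label{eq:pen}\\
\Stab_{j,e}&:=\frac{\gamma_j\delta_{j,e}}{b}\int_0^1\Big[x_e(\lambda_j)-x_e\Big(\lambda_j+\frac{\alpha\delta_{j,e}}{\gamma_j}\ind_e\Big)\Big]d\alpha,\label{eq:stab}
\end{align}
and let $Z_j:=\Pen_j+\sum_e\E[\Stab_{j,e}\mid\lambda_j]$.

\begin{proposition}
\label{pr:general}
Suppose that $\E[W_{t,e}\mid\lambda_j,\ell_t]=1$ for all $j$, $t\in\mathcal T_j$ and $e$. Then
\begin{equation}
\label{eq:general}
R_T(B^*)\le m\min\{b,T\}+\sum_{j\le T/b}\frac b{\gamma_j}\,\E Z_j .
\end{equation}
Moreover, $\Pen_j\le5\sqrt{md}$ and $\Stab_{j,e}\le 3s_e(\lambda_j)\,\delta_{j,e}^2/(4b)$.
\end{proposition}

The proof is in Appendix~\ref{app:general}.
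The ideal weights $\ind\{e\in B_t\}/x_e$ have second moment $1/x_e$, which is the quantity that Proposition~\ref{pr:sens} controls.
We next construct computable weights that do almost as well.

\section{Estimation Scheme}
\label{sec:estimation}

\subsection{Unbiased Weights from Few Samples}

Let $Y_{t,e}$ be the value of \eqref{eq:Y} for $\lambda_j$ and $r_t$.
At the end of batch $j$, we draw $n$ more independent copies of $r$ and compute the corresponding values $Y_e^{(1)},\dots,Y_e^{(n)}$ for all arms.
These samples are shared by all rounds of the batch, and we set
\begin{equation}
\label{eq:W}
W_{t,e}:=\frac{(n+1)\,\ind\{e\in B_t\}}{Y_{t,e}+Y_e^{(1)}+\dots+Y_e^{(n)}} .
\tag{\textbf{Est}}
\end{equation}
Including the played sample $Y_{t,e}$ in the denominator removes the bias.
Let $V_e(\lambda):=\E[1/\bar Y_e]$, where $\bar Y_e$ is the average of $n+1$ independent copies of $Y_e$.

\begin{proposition}
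\label{pr:moments}
The weights \eqref{eq:W} satisfy $\E[W_{t,e}\mid\lambda_j,\ell_t]=1$, and
\begin{equation}
\label{eq:second}
\E[\delta_{j,e}^2\mid\lambda_j]\le b\,V_e(\lambda_j)+4b^2 .
\end{equation}
\end{proposition}

The difficulty is that $Y_e$ need not be concentrated.
Its mean may come from a rare event that $n$ samples miss, and then $V_e$ is much larger than $1/x_e$.
The next result shows that such arms contribute little in total.

\begin{proposition}
\label{pr:variance}
For every $\lambda$, one has $\sum_e s_eV_e\le49\sqrt{md}$.
\end{proposition}

The two propositions are proved in Appendices~\ref{app:moments} and~\ref{app:variance}.

\subsection{Regret Guarantees}

\begin{theorem}
\label{th:adv}
For every matroid, every adaptive adversary and every $T$, the scheme \eqref{eq:ftpl} with the weights \eqref{eq:W} satisfies $R_T\le100\sqrt{mdT}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:sens} and \eqref{eq:b}, we have $b\sum_es_e\le bm/\sigma\le2\sqrt{md}$.
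Propositions~\ref{pr:general},~\ref{pr:moments} and~\ref{pr:variance} then give
\begin{equation}
\label{eq:Z}
Z_j\le5\sqrt{md}+\frac34\sum_es_e(V_e+4b)\le\Big(5+\frac34\cdot57\Big)\sqrt{md}\le48\sqrt{md}.
\end{equation}
Substitute this into \eqref{eq:general}, and use $\sum_{j\le J}b/\gamma_j\le2\gamma_J$ and $m\min\{b,T\}\le m\sqrt{bT}\le\sqrt{2mdT}$.
\end{proof}

We state the logarithmic bound under the self-bounding condition of \citet{zs21}, which allows for corrupted stochastic losses.

\begin{ass}
\label{ass:sb}
There are a base $B^*$, numbers $\Delta_f\in(0,1]$ for $f\notin B^*$, and $\Gamma\ge0$ such that
\[
R_T(B^*)\ge\E\sum_{t=1}^T\sum_{f\in B_t\setminus B^*}\Delta_f-\Gamma .
\]
\end{ass}

\begin{rem}
In the stochastic regime, $R_T=R_T(B^*)$, and Assumption~\ref{ass:sb} holds with the gaps \eqref{eq:gaps} and $\Gamma=0$.
To see this, lower $\mu_f$ by $\Delta_f$ for each $f\notin B^*$.
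The greedy algorithm, with ties broken in favor of $B^*$, still returns $B^*$.
Hence $\langle\mu,B-B^*\rangle\ge\sum_{f\in B\setminus B^*}\Delta_f$ for every base $B$.
\end{rem}

We need a refinement of \eqref{eq:Z}, proved in Appendix~\ref{app:self}.

\begin{proposition}
\label{pr:self}
If $\gamma_j\ge16\sqrt\rho$, then
$Z_j\le\sum_{f\notin B^*}\big(13\sqrt{x_f(\lambda_j)}+288\sqrt{md}\;x_f(\lambda_j)\big)$.
\end{proposition}

\begin{theorem}
\label{th:sto}
Under Assumption~\ref{ass:sb}, the same scheme satisfies $R_T(B^*)\le3\mathcal A+3\sqrt{\mathcal A\,\Gamma}$, where, for an absolute constant $c$,
\[
\mathcal A:=169\sum_{f\notin B^*}\frac{1+\log T}{\Delta_f}+\frac{c\,md}{\Delta_{\min}} .
\]
\end{theorem}

\begin{proof}
Take $\alpha\in(0,1]$, and let $\bar\gamma=1152\sqrt{md}/(\alpha\Delta_{\min})\ge16\sqrt\rho$.
By \eqref{eq:Z}, the batches with $\gamma_j\le\bar\gamma$ contribute at most $96\sqrt{md}\,\bar\gamma$ to \eqref{eq:general}.
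For the other batches and any $x\ge0$,
\[
\frac{13\sqrt x}{\gamma_j}\le\frac{\alpha\Delta_fx}4+\frac{169}{\alpha\Delta_f\gamma_j^2},\qquad
\frac{288\sqrt{md}\;x}{\gamma_j}\le\frac{\alpha\Delta_fx}{4}.
\]
Apply Proposition~\ref{pr:self} and Assumption~\ref{ass:sb}, and note that $b/\gamma_j^2=1/j$ and $mb\le2d$.
This gives $R_T(B^*)\le\frac\alpha2(R_T(B^*)+\Gamma)+\mathcal A/\alpha$, and hence $R_T(B^*)\le\alpha\Gamma+2\mathcal A/\alpha$.
Choose $\alpha=\min\{1,\sqrt{\mathcal A/\Gamma}\}$.
\end{proof}

\section{Sublinear Algorithm for General Matroids}
\label{sec:sublinear}

We now implement \eqref{eq:ftpl} and \eqref{eq:W} exactly.
A round must produce $B_t$ and the thresholds of its $m$ arms.

\paragraph{Computing the Thresholds.}
All thresholds can be found at nearly the cost of one greedy run (see Appendix~\ref{app:sub}).

\begin{proposition}
\label{pr:thr}
Given weights on a nonempty set $K\subseteq E$, the thresholds of all arms of $K$ in the restriction of $\mathcal M$ to $K$ can be computed in $O(|K|\log(2|K|))$ operations.
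\end{proposition}

\paragraph{Barriers.}
Let $k=\lceil2\log_2d\rceil$.
A \emph{thinned sample} is a copy of $\lambda-r$ in which each coordinate is independently kept with probability $1/(2k)$ and replaced by $+\infty$ otherwise.
At the start of a batch, we draw independent thinned samples $v^{(1)},\dots,v^{(k)}$ and compute
\begin{equation}
\label{eq:barrier}
\beta_e:=\max_{i\le k}\theta_e(v^{(i)}),\qquad p_e:=G(\lambda_e-\beta_e).
\end{equation}
We call $\beta_e$ the \emph{barrier} of $e$.
We also run the greedy algorithm on $\{e:\beta_e<\infty\}$ with the weights $\beta$, and call its output $A$ the \emph{certificate}.
Note that $|A|\le m$.

\paragraph{Lazy Sampling.}
In a round with weights $v=\lambda-r$, the \emph{candidates} are the arms in
\[
K:=\{e:v_e\le\beta_e\}=\{e:U_e\le p_e\}.
\]
We generate $K$ directly, and then draw $U_e$ uniformly from $(0,p_e)$ for $e\in K$ only.
Each candidate receives one of two colors, independently and uniformly.
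We then check that
\begin{equation}
\label{eq:test}
a\in\spn\{f\in K:\ f\text{ has color }\chi,\ v_f\le\beta_a\}\quad\text{for all }a\in A,\ \chi\in\{1,2\}.
\tag{\textbf{Test}}
\end{equation}
If the test fails, we draw the remaining $U_e$ uniformly from $(p_e,1)$ and work with the whole of $E$.
Two colors are used because the threshold of an arm is computed with that arm removed.

\begin{proposition}
\label{pr:sampler}
If \eqref{eq:test} holds, then $B(v)\subseteq K$, and every $e\in K$ has the same threshold in $K$ as in $E$.
Moreover, for every $\lambda$, one has $\E|K|\le2k^2m$, and \eqref{eq:test} fails with probability at most $2/d$.
Both bounds are over the randomness of the barriers and of the round.
\end{proposition}

The proof is in Appendix~\ref{app:sub}.
Algorithm~\ref{alg:main} puts the pieces together.

\begin{algorithm}[t]
\caption{Sublinear Perturbed Leader}
\label{alg:main}
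\begin{algorithmic}[1]
\STATE $L\gets0$
\FOR{$j=1,2,\dots$}
\STATE $\lambda\gets L/\sqrt{jb}$; compute $\beta$ and $p$ by \eqref{eq:barrier}, and the certificate $A$
\FOR{$t\in\mathcal T_j$}
\STATE Draw the candidates $K$, their colors, and their weights $v_e=\lambda_e-\Psi(U_e)$
\STATE If \eqref{eq:test} fails, draw the remaining weights and set $K\gets E$
\STATE Compute the thresholds $\theta_e$ in $K$; play $B_t=\{e\in K:v_e<\theta_e\}$
\STATE Store the triple $(e,\ \ell_{t,e},\ G(\lambda_e-\theta_e))$ for each $e\in B_t$
\ENDFOR
\STATE Draw $n$ copies of $r$, and compute $\Sigma_e=Y_e^{(1)}+\dots+Y_e^{(n)}$ for all $e\in E$
\STATE For each stored triple $(e,\ell,Y)$, add $(n+1)\ell/(Y+\Sigma_e)$ to $L_e$; discard the triples
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:time}
Algorithm~\ref{alg:main} has the guarantees of Theorems~\ref{th:adv} and~\ref{th:sto}.
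For every $T$, its first $T$ rounds take $O(d\log^2d+Tm\log^5d)$ operations in expectation.
\end{theorem}

\begin{proof}
Each round reveals part of a fresh vector $r_t$.
By Proposition~\ref{pr:sampler}, it returns the same base and the same values $Y_{t,e}$, $e\in B_t$, as the whole vector would.
Thus the algorithm implements \eqref{eq:ftpl} and \eqref{eq:W}.

To generate $K$ quickly, let $\bar p_e$ be $\max\{p_e,1/d\}$ rounded up to a power of two, and group the arms by $\bar p_e$ once per batch.
In each of the $O(\log d)$ groups, geometric jumps visit every arm independently with probability $\bar p_e$.
A visited arm is kept with probability $p_e/\bar p_e$.
This takes $O(\log d+\sum_ep_e)$ operations in expectation.
The test takes one sorted scan of $K$ and $A$ per color.
By Propositions~\ref{pr:thr} and~\ref{pr:sampler}, the expected cost of a round is therefore
\[
O\big(k^2m\log d+(2/d)\cdot d\log d\big)=O(m\log^3d).
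\]
Starting a batch costs $O(kd\log d)$, and happens $\lceil T/b\rceil$ times.
Closing a batch costs $O(nd\log d+mb)=O(d\log^4d)$, and happens $\lfloor T/b\rfloor$ times.
Finally, $d/b\le m(1+\log\rho)$.
\end{proof}

\begin{corollary}
Counting the work of the oracle, and apart from initialization, the expected amortized time per round is $O(m\log^5d)$ for uniform and partition matroids, and $O(m\log^6d)$ for graphic matroids.
It is $O(m^3\log^5d)$ for transversal matroids and for linear matroids represented in dimension $m$.
\end{corollary}

\begin{proof}
An oracle call takes $O(1)$ time with counters in the first two cases, and $O(\log d)$ time with union by rank and rollback in the graphic case.
In the linear case, it is an elimination step with $O(m^2)$ field operations.
In the transversal case, it is a search for an augmenting path.
This takes $O(m^2)$ time, since any $m+1$ entries of an adjacency list contain an unmatched vertex.
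\end{proof}

\section{Conclusion and Perspectives}

We showed that, on every matroid, the optimal adversarial and stochastic rates can be attained together at a cost per round that is nearly linear in the rank and polylogarithmic in the number of arms.
No dynamic data structure for minimum-weight bases is needed.
Several questions remain.
\begin{itemize}
\item Our time bound is amortized and holds in expectation.
Spreading the work of a batch over the next one might give a bound for each individual round, but would require an analysis with delayed updates.
\item We have not optimized the constants or the power of $\log d$. Both would have to be reduced for practical use.
\item The rate $\sqrt{mdT}$ is minimax over the matroids with given $d$ and $m\le d/2$, but some matroids admit smaller regret.
We do not know whether the best rate for each matroid is attainable at the same cost.
\end{itemize}

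\appendix

\section{General Regret Bound for the Batched Perturbed Leader}
\label{app:general}

We prove Proposition~\ref{pr:general}.
The properties of the noise that we use are collected in Lemma~\ref{lem:noise} below.

\step{1} Define the potential
\[
P(L,\gamma):=\E\min_B\langle L-\gamma r,\,B-B^*\rangle\le0,
\]
which is finite since $r$ is integrable.
For $\gamma>0$ the minimizer is almost surely unique, so dominated convergence gives $\nabla_LP(L,\gamma)=x(L/\gamma)-B^*$.
Hence
\[
\langle\delta_j,x(\lambda_j)-B^*\rangle-P(L_{j+1},\gamma_j)+P(L_j,\gamma_j)
=\sum_e\delta_{j,e}\int_0^1\big[x_e(\lambda_j)-x_e(\lambda_j+\alpha\delta_j/\gamma_j)\big]d\alpha .
\]
By \eqref{eq:Y} and the monotonicity of thresholds, $x_e$ is nondecreasing in every coordinate other than $e$.
As $\delta_j\ge0$, the right-hand side is at most $(b/\gamma_j)\sum_e\Stab_{j,e}$.

\step{2} Let $B=B(\lambda_j-r)$.
Using $B$ as a trial point in the definition of $P(L_j,\gamma_{j-1})$, we get
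\[
P(L_j,\gamma_{j-1})-P(L_j,\gamma_j)\le(\gamma_j-\gamma_{j-1})\,\E\langle r,B-B^*\rangle .
\]
Since $r\ge0$ and $\Psi$ is decreasing, Lemma~\ref{lem:noise}(iv) yields
\[
\E\langle r,B-B^*\rangle\le\sum_{f\notin B^*}\E\big[\Psi(U_f)\ind\{f\in B\}\big]
\le\sum_{f\notin B^*}\int_0^{x_f}\Psi(u)\,du\le\Pen_j .
\]
Also, $\gamma_j-\gamma_{j-1}\le b/\gamma_j$.

\step{3} Let $J=\lfloor T/b\rfloor$.
Sum the bounds of the two steps over $j\le J$.
The potentials telescope, with $P(L_1,\gamma_0)=P(0,0)=0$ and $P(L_{J+1},\gamma_J)\le0$, so
\[
\sum_{j\le J}\langle\delta_j,x(\lambda_j)-B^*\rangle\le\sum_{j\le J}\frac b{\gamma_j}\Big(\Pen_j+\sum_e\Stab_{j,e}\Big).
\]
For $t\in\mathcal T_j$, we have $\E[B_t\mid\lambda_j,\ell_t]=x(\lambda_j)$, and the weights have conditional mean one.
The left-hand side therefore has expectation $R_{Jb}(B^*)$.
The remaining rounds add at most $m\min\{b,T\}$, which proves \eqref{eq:general}.

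\step{4} Since $\sum_ex_e=m$, the Cauchy--Schwarz inequality gives $\Pen_j\le4\sqrt{md}+m\sqrt\rho=5\sqrt{md}$.
By Lemma~\ref{lem:noise}(iii), for $y\ge0$,
\[
x_e(\lambda)-x_e(\lambda+y\ind_e)\le\frac{3y}2\,\E\int_0^{Y_e}h(u)\,du=\frac{3y}{2}\,s_e(\lambda).
\]
Substituting this into \eqref{eq:stab} gives the bound on $\Stab_{j,e}$.\qed

\section{Auxiliary Lemmas}

\begin{lemma}
\label{lem:noise}
Let $z\in[-\infty,\infty)$, $y\ge0$, and $0<u\le w\le1$. Then:
\begin{itemize}
\item[(i)] $G(z+y)\ge G(z)G(y)$ and $G(y)\ge\max\{\exp(-y/\sigma),(1+y)^{-2}\}$;
\item[(ii)] the distribution function $F=1-G$ is log-concave on $\R$;
\item[(iii)] $G(z)-G(z+y)\le\min\big\{y/\sigma,\ \frac{3y}2\int_0^{G(z)}h\big\}$;
\item[(iv)] $\Psi(u)-\Psi(w)\ge u^{-1/2}-w^{-1/2}$ and $\int_0^w\Psi\le4\sqrt w+\sqrt\rho\,w$;
\item[(v)] $G(z)\le4/z^2$ whenever $z\ge2\sqrt\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
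We have $\Psi(1)=0$ and $-\Psi'(u)=\max\{u^{-3/2}/2,\ \sigma/u\}$.
Integrating each of the two terms gives the first part of (iv) and the lower bounds on $G(y)$ in (i).
The hazard rate is nonincreasing on $(0,\infty)$, which gives the product inequality in (i) for $z\ge0$.
For $z<0$ it follows from the monotonicity of $G$.

The density $G\cdot h(G)$ is nonincreasing on $(0,\infty)$.
Thus $F$ is concave where it is positive, which gives (ii).
It also follows that $G(z)-G(z+y)\le y\,g\,h(g)$ with $g=G(z)$.
Now (iii) follows from $h\le1/\sigma$ and from $h(u)\ge h(g)\sqrt{u/g}$ for $u\le g$.

Finally, $\Psi(u)\le u^{-1/2}+\sigma\log(1/u)$. With $\xi=1/(\rho u)$,
\[
\sigma\log(1/u)=\sqrt\rho\;\frac{\log\rho+\log\xi}{1+\log\rho}\le\sqrt\rho\,\max\{1,\log\xi\}\le\max\{\sqrt\rho,\ u^{-1/2}\},
\]
since $\log\xi\le\sqrt\xi$.
Hence $\Psi(u)\le2u^{-1/2}+\sqrt\rho$ for all $u$, and $\Psi(u)\le2u^{-1/2}$ for $u\le1/\rho$.
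These give the second part of (iv) and (v).
\end{proof}

\begin{lemma}
\label{lem:inverse}
Let $\bar Y$ be the average of $N\ge n$ independent copies of $Y_e$.
Then $\E(x_e/\bar Y)^8\le(4d)^8$.
If in addition $Y_e\le4x_e$ almost surely, then $\Prob(\bar Y\le x_e/2)\le\exp(-2\Lambda^3)$ and $\E[x_e/\bar Y]\le3$.
\end{lemma}

\begin{proof}
Put $z=\lambda_e-\theta_e(\lambda)$ and $M=\min_fU_f$, so that $0\le r_f\le\Psi(M)$ for all $f$.
The properties of thresholds give $G(z+\Psi(M))\le Y_e\le G(z)$.
In particular $x_e\le G(z)$, and Lemma~\ref{lem:noise}(i) gives $Y_e\ge G(z)M\ge x_eM$.
Since $\Prob(dM\le y)\le y$, we have $\E(dM)^{-p}\le1/(1-p)$ for $0<p<1$.
Bound the arithmetic mean from below by the geometric mean, and take $p=8/N\le1/2$:
\[
\E(x_e/\bar Y)^8\le\big(\E M^{-8/N}\big)^N\le d^8(1-8/N)^{-N}\le(4d)^8 .
\]
If $Y_e\le4x_e$, the Chernoff bound for $Y_e/(4x_e)$ gives $\Prob(\bar Y\le x_e/2)\le\exp(-N/32)\le\exp(-2\Lambda^3)$.
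By Cauchy--Schwarz, $\E[x_e/\bar Y]\le2+4d\exp(-\Lambda^3)\le3$.
\end{proof}

The last lemma is the core of Proposition~\ref{pr:variance}.
It compares the upper tail of $Y_e$ with its median, on average over the arms.

\begin{lemma}
\label{lem:rank}
Let $w_e\in(0,1]$ be a median of $Y_e$. Then
\[
\sum_e\frac1{w_e}\int_0^1a_e(u)^{1/3}\,du\le148\,d\,(1+\log m).
\]
\end{lemma}

\begin{proof}
\step{1} We pass to a weaker noise.
Let $\tilde U_f\in(0,1)$ be independent, with $\Prob(\tilde U_f>u)=(1-u)^{1/3}$.
Their density is at least $1/3$.
Put $\tilde v_f=\lambda_f-\Psi(\tilde U_f)$, $\tilde B=B(\tilde v)$, and $\tilde Y_e=G(\lambda_e-\theta_e(\tilde v))$.
The minimum of three independent copies of $\tilde U_f$ is uniform.
So $\lambda-r$ has the law of the coordinatewise minimum of three independent copies of $\tilde v$.
By the monotonicity of thresholds, $a_e(u)\le\Prob(\tilde Y_e>u)^3$.
Since $e\in\tilde B$ exactly when $\tilde U_e<\tilde Y_e$, we get for every $u_0\in[0,1]$
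\begin{equation}
\label{eq:weak}
\int_{u_0}^1a_e(u)^{1/3}\,du\le3\,\Prob(e\in\tilde B,\ \tilde U_e>u_0).
\end{equation}
By \eqref{eq:weak} with $u_0=0$, the arms with $w_e>1/(16\rho)$ contribute at most $48\rho m=48d$ to the sum.
For the other arms, split the integral at $u_0=4w_e$.
Their contribution is at most
\[
4d+3\,\E\sum_{e\in\mathcal N}\frac1{w_e},\qquad\text{where}\quad
\mathcal N:=\big\{e\in\tilde B:\ w_e\le1/(16\rho),\ \tilde U_e>4w_e\big\}.
\]

\step{2} Fix a realization of $\tilde U$ for which $\tilde v$ has distinct entries. We claim that
\begin{equation}
\label{eq:count}
\big|\{e\in\mathcal N:\ w_e\le w\}\big|\le32\,dw\qquad\text{for all }0<w\le1/(16\rho).
\end{equation}
Let $z=1/(2\sqrt w)\ge2\sqrt\rho$.
Draw an independent vector $r$, and put $v=\lambda-r$ and $H=\{f:r_f>z\}$.
By Lemma~\ref{lem:noise}(v), $\E|H|\le16dw$.

Take $e\in\mathcal N$ with $w_e\le w$.
By Lemma~\ref{lem:noise}(iv), $\Psi(w_e)-\Psi(\tilde U_e)>z$.
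With probability at least $1/2$ over $r$ we have $Y_e\le w_e$, and then
\[
\theta_e(v)\le\lambda_e-\Psi(w_e)<\tilde v_e-z .
\]
In this case, $e$ is spanned by the arms $f$ with $v_f<\tilde v_e-z$.
Such an arm either lies in $H$, or satisfies $\tilde v_f\le\lambda_f\le v_f+z<\tilde v_e$.
By the greedy property of $\tilde B$, it follows that
\begin{equation}
\label{eq:spanned}
e\in\spn\big(H\cup\{f\in\tilde B:\ \tilde v_f<\tilde v_e\}\big).
\end{equation}
Now start from $H$ and add the arms of $\tilde B$ in increasing order of $\tilde v$.
The rank grows from $\rk(H)$ to $m$, so exactly $\rk(H)\le|H|$ arms of $\tilde B$ satisfy \eqref{eq:spanned}.
Taking the expectation over $r$ proves \eqref{eq:count}.

\step{3} By \eqref{eq:count}, the $i$-th smallest value of $w_e$ in $\mathcal N$ is at least $i/(32d)$.
As $|\mathcal N|\le m$, we obtain $\sum_{e\in\mathcal N}1/w_e\le32d(1+\log m)$.
The total is at most $52d+96d(1+\log m)$.
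\end{proof}

\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{pr:sens}}
\label{app:sens}

The first claim holds because $h\le1/\sigma$.
For the second, order the arms by increasing $\lambda_e$, breaking ties arbitrarily.
Fix $w\in(0,1)$, and let $X$ contain each arm independently with probability $w$, independently of $r$.
Let $g_e$ be the probability that $e$ is not spanned by its predecessors in $X$.
A greedy scan of $X$ shows that
\begin{equation}
\label{eq:kkt}
w\sum_eg_e=\E\rk(X)\le m .
\end{equation}

\step{1} For $u\in(0,1)$, we have $a_e(u)=\Prob(e\notin\spn S(u))$, where
\[
S(u):=\{f\ne e:\ \lambda_f-r_f\le\lambda_e-\Psi(u)\}.
\]
The arms enter $S(u)$ independently, and $\Prob(f\notin S(u))=F(\Psi(u)-c_f)$ with $c_f=\lambda_e-\lambda_f$.
Let $u'=w+(1-w)u$, so that $\Psi(u')<\Psi(u)$ and $F(\Psi(u'))=(1-w)F(\Psi(u))$.
If $f$ precedes $e$, then $c_f\ge0$, and the log-concavity of $F$ gives
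\[
F(\Psi(u')-c_f)\le(1-w)\,F(\Psi(u)-c_f).
\]
For the other arms, the same inequality holds without the factor $1-w$.
Thus $S(u')$ stochastically contains the union of $S(u)$ and the predecessors of $e$ in $X$.
These two sets are independent, so $a_e(u')\le a_e(u)\,g_e$.

\step{2} Integrating over $u$, we get $\int_w^1a_e\le(1-w)x_eg_e$, and hence $\Prob(U_e>w\mid e\in B)\le g_e$.
By \eqref{eq:kkt}, the sum of these conditional probabilities is at most $\min\{d,m/w\}$.
Therefore
\[
\sum_e\frac{s_e}{x_e}\le\sum_e\E\big[2\sqrt{U_e}\mid e\in B\big]\le\int_0^1\frac{\min\{d,m/w\}}{\sqrt w}\,dw\le4\sqrt{md}.\qed
\]

\subsection{Proof of Proposition~\ref{pr:moments}}
\label{app:moments}

Condition on $\lambda_j$ and drop the index $e$.
The weight $W_t$ is a function of $r_t$ and the auxiliary samples, which are independent of $\ell_t$.
Averaging over the noise of $e$ itself replaces the indicator in \eqref{eq:W} by $Y_t$.
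Since $Y_t,Y^{(1)},\dots,Y^{(n)}$ are i.i.d.\ and positive, symmetry gives
\[
\E W_t=\E[Y_t/\bar Y]=1,\qquad \E W_t^2=\E[Y_t/\bar Y^2]=\E[1/\bar Y]=V_e,
\]
where $\bar Y$ is their average.

Next, take $t\ne t'$ in the batch.
Normalize the $n+2$ i.i.d.\ variables $Y_t,Y_{t'},Y^{(1)},\dots,Y^{(n)}$ to have sum one, call the results $y_1,\dots,y_{n+2}$, and put $\tau_i=y_i/(1-y_i)$.
Again by symmetry,
\[
\E[W_tW_{t'}]=(n+1)^2\,\E[\tau_1\tau_2]\le\E\sum_{i\ne i'}\tau_i\tau_{i'} .
\]
Let $y$ be the largest of the $y_i$.
Every other $y_i$ is at most $1/2$, so the corresponding $\tau_i$ sum to at most $2(1-y)$.
Hence
\[
\sum_{i\ne i'}\tau_i\tau_{i'}\le2\cdot\frac y{1-y}\cdot2(1-y)+4(1-y)^2\le4 .
\]
As $0\le\delta_{j,e}\le\sum_{t\in\mathcal T_j}W_t$, the bound \eqref{eq:second} follows.\qed

\subsection{Proof of Proposition~\ref{pr:variance}}
\label{app:variance}

\step{1} Fix $e$, and let $N=n+1$.
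Let $\hat a(u)$ be the fraction of the $N$ copies of $Y_e$ that exceed $u$, so that $\bar Y_e=\int_0^1\hat a$.
By \eqref{eq:xs},
\[
x_e\le2\bar Y_e+D,\qquad D:=\int_0^1a_e(u)\,\ind\{\hat a(u)\le a_e(u)/2\}\,du .
\]
The Chernoff bound, the inequality $\xi^{2/3}\exp(-\xi)\le1$, and $N\ge64\Lambda^3$ give
\[
\E D\le\int_0^1a_e\exp(-Na_e/8)\le\Big(\frac8N\Big)^{2/3}\int_0^1a_e^{1/3}\le\frac1{4\Lambda^2}\int_0^1a_e^{1/3}.
\]

\step{2} Each copy is at least $w_e$ with probability at least $1/2$.
By Hoeffding's inequality, $\Prob(\bar Y_e<w_e/4)\le\exp(-N/8)$.
By Cauchy--Schwarz and Lemma~\ref{lem:inverse}, this event contributes at most $4d\exp(-N/16)\le1$ to $\E[x_e/\bar Y_e]$.
On its complement, $x_e/\bar Y_e\le2+4D/w_e$.
Thus
\[
x_eV_e\le3+\frac1{\Lambda^2w_e}\int_0^1a_e^{1/3}.
\]

\step{3} Multiply by $s_e/x_e$ and sum over $e$.
Both parts of Proposition~\ref{pr:sens}, together with Lemma~\ref{lem:rank}, give
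\[
\sum_es_eV_e\le12\sqrt{md}+\frac{148\,d(1+\log m)}{\sigma\Lambda^2}
=\Big(12+148\,\frac{(1+\log\rho)(1+\log m)}{\Lambda^2}\Big)\sqrt{md}.
\]
The two factors in the last numerator sum to $\Lambda$, so the fraction is at most $1/4$.\qed

\subsection{Proof of Proposition~\ref{pr:self}}
\label{app:self}

Condition on $\lambda=\lambda_j$ and drop the index $j$.
For $f\notin B^*$, let $e(f)$ maximize $\lambda_e$ over $C_f$, and put
\[
z_f:=\lambda_f-\lambda_{e(f)},\qquad q_f:=G(z_f),\qquad q:=\sum_{f\notin B^*}q_f,\qquad \bar x:=\sum_{f\notin B^*}x_f .
\]
Since $C_f$ spans $f$ and $r\ge0$, we have $\theta_f(\lambda-r)\le\lambda_{e(f)}$.
Hence $Y_f\le q_f$ always.

\step{1} Consider the event $\mathcal E_f=\{r_f>z_f+r_{e(f)}\}$.
On it, exchanging $e(f)$ for $f$ improves $B^*$, so $B\ne B^*$.
Given the noise on $B^*$, these events are independent, and $\mathcal E_f$ has probability at least $q_fU_{e(f)}$ by Lemma~\ref{lem:noise}(i).
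The variable $\zeta=q^{-1}\sum_fq_fU_{e(f)}$ lies in $[0,1]$ and has mean $1/2$.
By concavity,
\[
\bar x\ge\Prob(B\ne B^*)\ge\E[1-\exp(-q\zeta)]\ge\tfrac12(1-\exp(-q)).
\]
If $q>1/2$, then $\bar x\ge1/6$, and the claim follows from \eqref{eq:Z}.
Assume from now on that $q\le1/2$.

\step{2} Suppose that $\mathcal E_f$ holds, and that $U_g\ge q_g$ for all other $g\notin B^*$.
Then $B\ne B^*$ and no such $g$ is in $B$, so $f\in B$.
By independence, $x_f\ge(q_f/2)(1-q)\ge q_f/4$, and thus $q\le4\bar x$.
For $e\in B^*$, we have $x_e\ge1-\bar x\ge1-q\ge1/2$.
So $Y_e\le4x_e$ for every arm, and Lemma~\ref{lem:inverse} gives $V_e\le3/x_e$ for all $e\in E$.

\step{3} Let $f\notin B^*$.
If $f\in B$, then $U_f\le q_f\le4x_f$, so $s_f\le x_f\min\{4\sqrt{x_f},1/\sigma\}$.
By Proposition~\ref{pr:general}, \eqref{eq:second} and \eqref{eq:b},
\begin{equation}
\label{eq:out}
\E\,\Stab_f\le\tfrac34\,s_f(V_f+4b)\le9\sqrt{x_f}+6\sqrt\rho\,x_f .
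\end{equation}

\step{4} Let $e\in B^*$ and $y\ge0$, and write $\theta_e=\theta_e(\lambda-r)$.
The difference $G(\lambda_e-\theta_e)-G(\lambda_e+y-\theta_e)$ is at most $y/\sigma$, and it vanishes unless $\theta_e<\lambda_e+y$.
In that case, $e$ is spanned by other arms of weight less than $\lambda_e+y$.
One of them lies outside $\spn(B^*\setminus\{e\})$, so it is an arm $f\notin B^*$ with $e\in C_f$.
This arm has $r_f>\lambda_f-\lambda_e-y\ge z_f-y$.
By Lemma~\ref{lem:noise}(i), $G(z_f-y)\le q_f/G(y)$.
A union bound over $f$ now gives
\begin{equation}
\label{eq:in}
x_e(\lambda)-x_e(\lambda+y\ind_e)\le\frac{y\,q}{\sigma\,G(y)},\qquad\text{and so}\qquad
\Stab_e\le\frac q{2b\sigma}\cdot\frac{\delta_e^2}{G(\delta_e/\gamma)} .
\end{equation}

\step{5} We show that $\E[\delta_e^2/G(\delta_e/\gamma)]\le29b^2$ for $e\in B^*$.
Let $\hat Y$ be the average of the $n$ auxiliary samples, so that $\delta_e\le2b/\hat Y$.

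If $\hat Y>x_e/2$, then $\delta_e\le8b\le16\sigma\sqrt\rho\le\sigma\gamma$, and $G(\delta_e/\gamma)\ge\exp(-1)$.
By \eqref{eq:second} and $V_e\le6$, this event contributes at most $\exp(1)\cdot10b^2\le28b^2$.

Otherwise, use $1/G(y)\le(1+y)^2$, $\gamma\ge1$ and $x_e\ge1/2$ to get
\[
\delta_e^2/G(\delta_e/\gamma)\le4(2b/\hat Y)^4\le2^{10}b^4(x_e/\hat Y)^4 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:inverse}, this event contributes at most
\[
2^{10}b^4(4d)^4\exp(-\Lambda^3)\le2^{20}d^6\exp(-\Lambda^3)\,b^2\le b^2 .
\]
Here we used $b\le2d$ and $\Lambda^3\ge7\Lambda=14+7\log d$, which holds for $d\ge2$.

\step{6} By \eqref{eq:in} and \eqref{eq:b}, the arms of $B^*$ contribute at most $29mbq/(2\sigma)\le116\sqrt{md}\;\bar x$ in total.
Adding \eqref{eq:pen} and \eqref{eq:out}, we obtain
\[
Z_j\le13\sum_{f\notin B^*}\sqrt{x_f}+\big(7\sqrt\rho+116\sqrt{md}\big)\,\bar x .
\]
Since $\sqrt\rho\le\sqrt{md}$, the claim follows.\qed

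\section{Correctness of the Subroutines}
\label{app:sub}

\paragraph{Thresholds (Proposition~\ref{pr:thr}).}
Sort $K$ once, breaking ties arbitrarily.
We may then treat the weights as distinct and finite, since a threshold is the weight of the arm at which $e$ first becomes spanned.
For a set $S$, write $S_{\le\theta}$ and $S_{>\theta}$ for its arms of weight at most $\theta$ and above $\theta$.

A recursive call receives disjoint sorted lists $Q$ and $S$, with a set $I$ on the stack.
It must return the thresholds of the arms of $Q$.
We maintain the following invariant for all $e\in Q$ and $\theta\in\R$:
\begin{equation}
\label{eq:inv}
e\in\spn\big(K_{\le\theta}\setminus\{e\}\big)\iff e\in\spn\big(I\cup((Q\cup S)_{\le\theta}\setminus\{e\})\big).
\end{equation}
Initially, $Q=K$ and $S=I=\emptyset$. A call proceeds as follows.
\begin{enumerate}
\item Starting from $I$, scan $S$ greedily. Let $S'$ be the accepted arms, and restore the stack.
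\item Starting from $I$, scan $Q$ and then $S'$ greedily.
Let $D$ be the accepted arms of $S'$, and let $S''=S'\setminus D$.
Restore the stack, and push $D$.
\item If $Q=\{e\}$, return $v_f$ when $S''=\{f\}$ and $e\in\spn(I\cup D\cup\{f\})$, and $+\infty$ otherwise.
If $|Q|>1$, split $Q$ into halves $Q_1,Q_2$, and recurse on $(Q_1,S''\cup Q_2)$ and $(Q_2,S''\cup Q_1)$.
In both cases, pop $D$ before returning.
\end{enumerate}
Replacing $S$ by $S'$ preserves \eqref{eq:inv}, because $I\cup S'_{\le\theta}$ spans $S_{\le\theta}$.
For the second step, let $X=I\cup((Q\cup S')_{\le\theta}\setminus\{e\})$.
Moving $D$ to the stack replaces $X$ by $X\cup D_{>\theta}$.
By construction, adding $D_{>\theta}$ to $I\cup Q\cup S'_{\le\theta}$ raises the rank by $|D_{>\theta}|$.
By submodularity, the same is true for its subsets $X$ and $X\cup\{e\}$.
Hence $X\cup D_{>\theta}$ spans $e$ if and only if $X$ does, and \eqref{eq:inv} is preserved.

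The set $I\cup S'$ is independent, so the scan in the second step accepts at least $|S'|$ arms.
At most $|Q|$ of them come from $Q$, and thus $|S''|\le|Q|$.
At a leaf we therefore have $|S''|\le1$.
Moreover, \eqref{eq:inv} with a small $\theta$ shows that $I\cup D$ does not span $e$, since $e$ is not a loop.
So the returned value is correct.
The lists passed to the children have length $O(|Q|)$, and hence each of the $O(\log(2|K|))$ levels of the recursion costs $O(|K|)$ operations.\qed

\paragraph{Lazy Sampling (Proposition~\ref{pr:sampler}).}\mbox{}

\step{1} Suppose that \eqref{eq:test} holds, and let $f\notin K$, so that $\beta_f<v_f<\infty$.
By the choice of $A$, the arm $f$ is spanned by $\{a\in A:\beta_a\le\beta_f\}$.
By \eqref{eq:test}, it is then spanned, for each of the two colors, by candidates of that color that are strictly lighter than $f$.
In particular, $f\notin B(v)$.
Given $e\in K$, use the color that $e$ does not have.
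This shows that removing all non-candidates changes none of the spans in \eqref{eq:theta}, so $\theta_e$ is unchanged.

\step{2} Run the greedy algorithm on the finite coordinates of the thinned sample $v^{(1)}$.
It accepts $e$ exactly when this coordinate is kept and is less than $\theta_e(v^{(1)})$.
This has probability $\frac1{2k}\E\,G(\lambda_e-\theta_e(v^{(1)}))$, and at most $m$ arms are accepted.
Bounding the maximum over the $k$ samples by a sum, we get
\[
\E|K|=\sum_e\E p_e\le k\sum_e\E\,G\big(\lambda_e-\theta_e(v^{(1)})\big)\le2k^2m .
\]

\step{3} For the analysis, color all the arms.
Let $v^\chi$ equal $v$ on the arms of color $\chi$, and $+\infty$ elsewhere.
Suppose that
\begin{equation}
\label{eq:good}
\theta_e(v^\chi)\le\beta_e\qquad\text{for all }e\in E,\ \chi\in\{1,2\}.
\end{equation}
A non-candidate $f$ of color $\chi$ then has $v_f>\beta_f\ge\theta_f(v^\chi)$.
So the greedy algorithm on the class $\chi$ accepts only candidates, and each prefix of this class is spanned by its candidates.
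Applying \eqref{eq:good} to the arms of $A$ now gives \eqref{eq:test}.

It remains to bound the probability that \eqref{eq:good} fails.
Fix $\theta\in\R$, and let $\pi_f=\Prob(v_f\le\theta)$.
The set $\{f:v^\chi_f\le\theta\}$ contains each $f$ independently with probability $\pi_f/2$.
The union of the corresponding sets for $k$ fresh thinned samples contains each $f$ independently with probability at most $k\cdot\pi_f/(2k)$.
Therefore
\[
\Prob\big(\theta_e(v^\chi)>\theta\big)\le\Prob\big(\theta_e(v^{(1)})>\theta\big)^k .
\]
The barrier $\beta_e$ is independent of $v^\chi$.
Hence $\Prob(\theta_e(v^\chi)>\beta_e)$ is at most the probability that, among $2k$ i.i.d.\ copies of $\theta_e(v^{(1)})$, each of the last $k$ strictly exceeds each of the first $k$.
By symmetry, this is at most $\binom{2k}k^{-1}\le2^{-k}\le d^{-2}$.
A union bound over the $2d$ pairs $(e,\chi)$ completes the proof.\qed

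\end{document}
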